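# Lipschitz-Minimal Interpolation of Noisy Vector Data: Sharp Dimension-Free Finiteness Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines how well small subsets of a noisy vector-valued dataset predict the least Lipschitz constant with which the whole dataset can be fitted. Suppose that every $k$ samples can be fitted to within $\varepsilon$ by an $L$-Lipschitz map. We seek the best constant $\Gamma_k(r)$, independent of the sample size and of both dimensions, such that all samples can be fitted to within $r\varepsilon$ by a $\Gamma_k(r)L$-Lipschitz map. We compute it exactly for $k=2$ and in the limit $k\to\infty$, where it is given by complete elliptic integrals. The limit is finite for every $r>1$, but it never equals one. The results give a dimension-free finiteness principle for approximate Lipschitz selection, and a closed-form rule for choosing the Lipschitz bound of a neural network from noisy data.

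## I. Introduction

When many models fit a dataset, it is natural to prefer one with the smallest Lipschitz constant. De Oliveira, Wang, Manchester and Sontag [1] proved generalization bounds for this choice and used it to learn vector fields with Lipschitz-bounded networks. Their theory allows bounded noise, while their training formulations assume exact data. These formulations are built around

$$L_{\rm data}=\max_{i\ne j}\frac{\|y_i-y_j\|}{\|x_i-x_j\|},$$

which by Kirszbraun's theorem [2] is the least Lipschitz constant of an interpolant. For exact data, two samples therefore determine the optimum.

If errors of size $\varepsilon$ are tolerated, the obvious replacement is

$$L_2(\varepsilon)=\max_{i\ne j}\frac{(\|y_i-y_j\|-2\varepsilon)_+}{\|x_i-x_j\|}.\tag{1}$$

For scalar outputs this is again the optimum, attained by $f(x)=\min_i(y_i+\varepsilon+L_2(\varepsilon)\|x-x_i\|)$. Such envelopes are standard in set-membership identification [3]. For vector outputs the formula fails: three labels forming an equilateral triangle of side $2\varepsilon$ have $L_2(\varepsilon)=0$, yet no constant fits them. We ask how much of the formula survives, and whether inspecting a large but bounded number of samples at a time repairs it.

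The closest earlier result is the finiteness principle of Fefferman and Shvartsman [4]. It concerns compact convex sets in $\mathbb R^m$ indexed by a metric space. If every $2^m$ of them admit an $L$-Lipschitz selection, then the whole family admits a $\gamma(m)L$-Lipschitz selection. That theorem needs no extra tolerance and no Euclidean structure on the inputs, but both of its constants depend on $m$. Dimension-free results are known for fitting by constants, namely approximate Helly theorems [5] and core-sets for balls [6]. Extension from a net is the classical way to approximate maps between Hilbert spaces by Lipschitz maps [7, Ch. 2]. A related contrast between scalar and vector outputs is studied in [8], and algorithms for a prescribed Lipschitz constant are given in [9]. To our knowledge, the optimal constants below have not been determined before.

The first contribution is the exact loss incurred by (1). For $r>\sqrt2$, every dataset can be fitted to within $r\varepsilon$ with Lipschitz constant

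$$\Big(1+\frac{\pi}{2(r^2-2)}\Big)^{1/2}L_2(\varepsilon),$$

and the factor cannot be lowered.

Our main result, Theorem 2, shows that the optimal factor for subsets of size $k$ decreases, as $k\to\infty$, to the number $\Gamma_\infty(r)$ defined for $r>1$ by

$$\Gamma_\infty(r)^2=\frac{2(1+\theta)}{\pi}\int_0^{\pi/2}\frac{\sin^2\varphi\,d\varphi}{\sqrt{\cos^2\varphi+\theta^2\sin^2\varphi}},\qquad\theta=1-\frac1{r^2}.\tag{2}$$

This grows only like $\sqrt{\log(1/(r-1))}$ as $r\downarrow1$. Any increase of the tolerance thus removes the dimension from both constants of the finiteness principle. On the other hand, $\Gamma_\infty(r)>1$ for every $r$, so no bounded subset size restores the lossless formula of the noise-free case.

The proofs borrow three ideas: Ball's use of reversible Markov chains as dual variables for Lipschitz constraints [10], the graph covers of Arzhantseva, Guentner and Špakula [11] (see also [12]), and the spectral factorization of causal Wiener filtering [13]. The link we add is that fits of small subsets can be made *causal* along a Markov chain, and that in the worst case they provide nothing more.

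## II. Theoretical Setup and Preliminaries

### A. Preliminary definitions

All norms are Euclidean. A dataset is a finite family $\{(x_i,y_i)\}_{i=1}^N$ in $\mathbb R^n\times\mathbb R^m$. Repeated inputs are allowed, with $0/0=0$ in (1). An *$(L,\varepsilon)$-fit* of an index set $I$ is a family $(z_i)_{i\in I}$ in $\mathbb R^m$ such that

$$\|z_i-y_i\|\le\varepsilon,\qquad\|z_i-z_j\|\le L\|x_i-x_j\|\qquad(i,j\in I).$$

By Kirszbraun's theorem, $x_i\mapsto z_i$ then extends to an $L$-Lipschitz map on $\mathbb R^n$.

Let $L_k(\varepsilon)\in[0,\infty]$ be the least $L$ for which every set of at most $k$ indices has an $(L,\varepsilon)$-fit. For $k=2$ this is (1). The number $L^*(\varepsilon):=L_N(\varepsilon)$ is the optimal value of the Lipschitz-minimal problem of [1]:

$$\text{minimize }\ \mathrm{Lip}(f)\quad\text{subject to}\quad\max_i\|f(x_i)-y_i\|\le\varepsilon.$$

### B. Problem statement and duality

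**Definition 1 (Finiteness constant).** For $k\ge2$ and $r\ge1$, let $\Gamma_k(r)$ be the least $C$ such that $L^*(r\varepsilon)\le C\,L_k(\varepsilon)$ for all $\varepsilon>0$ and all datasets, of any size and in any dimensions. If there is no such $C$, set $\Gamma_k(r)=\infty$.

The constant is nonincreasing in $k$ and $r$. Inputs and outputs can be rescaled separately, so for upper bounds we may assume that $\varepsilon=1$ and $L_k(1)\le1$.

A *weighting* consists of a probability vector $\lambda$ with all $\lambda_i>0$, together with numbers $w_{ij}=w_{ji}\ge0$. For families of vectors $u=(u_i)$ and $v=(v_i)$, put

$$\langle u,v\rangle_\lambda=\sum_i\lambda_i\langle u_i,v_i\rangle,\qquad(Au)_i=\frac1{\lambda_i}\sum_jw_{ij}(u_i-u_j).$$

The operator $A$ is self-adjoint, and $\langle u,Au\rangle_\lambda=\sum_{i<j}w_{ij}\|u_i-u_j\|^2$. For $t>0$, the matrices $e^{-tA}$ and $(1+tA)^{-1}$ are stochastic and reversible with respect to $\lambda$. For any such reversible stochastic matrix $P$,

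$$\sum_{i,j}\lambda_iP_{ij}\|u_i-u_j\|^2=2\langle u,(1-P)u\rangle_\lambda.\tag{3}$$

Given a weighting, write

$$V=\langle y,A(1+A)^{-1}y\rangle_\lambda,\qquad\sigma=\langle x,Ax\rangle_\lambda^{1/2}.$$

The next lemma is Lagrangian duality, in the spirit of [10]. The same quadratic subproblem appears in [9].

**Lemma 1.** *A dataset has an $(L,\delta)$-fit if and only if $V\le L^2\sigma^2+\delta^2$ for every weighting.*

*Proof.* We have $V=\min_z\big(\|z-y\|_\lambda^2+\langle z,Az\rangle_\lambda\big)$, with minimizer $(1+A)^{-1}y$. Inserting a fit proves necessity.

Conversely, suppose there is no fit. Let $R(z)$ be the vector with entries $\|z_i-y_i\|^2-\delta^2$ and $\|z_i-z_j\|^2-L^2\|x_i-x_j\|^2$, $i<j$. Its largest entry is continuous and coercive in $z$, so it has a minimum $c>0$. The convex set $\{v:v\ge R(z)\text{ for some }z\}$ misses the open convex set of vectors with all entries below $c$.

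Separation gives nonnegative weights $\lambda_i,w_{ij}$ for which the weighted sum of the entries of $R(z)$ is at least $c$ for every $z$. Adding $s>0$ to each $\lambda_i$ lowers this sum by at most $Ns\delta^2$. Take $s$ small and divide all weights by $\sum_i\lambda_i$. The result is a weighting with $V>L^2\sigma^2+\delta^2$. ∎

### C. A family of hard datasets

Our lower bounds use the following covers from [11], [12]. We include the short proof.

**Lemma 2.** *For all integers $D,\ell\ge3$ there is a finite $D$-regular graph $G$ of girth at least $\ell$ whose vertices are binary vectors, with the following property. The Hamming distance $H$ is at most the graph distance, and the two agree whenever $H<\ell$.*

*Proof.* Take a finite connected $D$-regular graph $G_0$ of girth at least $\ell$, which exists by [14], and fix a vertex $o$. The vertices of $G$ are the edge sets $u$ of $G_0$ whose boundary modulo 2 is $o+p(u)$ for some vertex $p(u)$. Join $u$ to $u+e$ for each of the $D$ edges $e$ at $p(u)$. Then $p(u+e)$ is the other endpoint of $e$. Hence $p$ is a covering map, and $G$ has girth at least $\ell$.

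Each step changes one coordinate, so $H$ is at most the graph distance. If $0<H(u,v)<\ell$, then $u+v$ is a nonempty forest in which only $p(u)$ and $p(v)$ can have odd degree. It is therefore a path between them. Flipping its edges in order leads from $u$ to $v$ in $H(u,v)$ steps. ∎

Call $\psi:[0,\infty)\to[0,\infty)$ a *profile* if

$$\psi(t)=t+c\,\mathbf 1_{t>0}+\int(1-e^{-\mu t})\,d\Pi(\mu)$$

for some $c\ge0$ and some positive measure $\Pi$ on $(0,\infty)$. Given $\tau>0$, there is a dataset $\mathbb D(\psi,\tau,D,\ell)$, indexed by the vertices of $G$, with

$$\|x_u-x_v\|^2=\tau H(u,v),\qquad\|y_u-y_v\|^2=\psi(\tau H(u,v)).$$

Indeed, take $x_u=\sqrt\tau\,u$. Gaussian kernels are positive definite, so $1-e^{-\mu\|x_u-x_v\|^2}$ is a matrix of squared Euclidean distances [15]. So is $\mathbf 1_{u\ne v}$, and such matrices form a closed convex cone.

**Lemma 3.** *Let $\psi$ be a profile with $\int_0^\infty\psi(t)e^{-t}dt>L^2+2\delta^2$. Then there are $\tau$ and $D$ such that, for all large $\ell$, the dataset $\mathbb D(\psi,\tau,D,\ell)$ has no $(L,\delta)$-fit.*

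*Proof.* Take $\lambda$ uniform and $A=(1-W)/\tau$, where $W$ is the simple random walk on $G$. Then $\sigma^2=1/2$ by (3), and

$$(1+A)^{-1}=\sum_{j\ge0}\tau(1+\tau)^{-j-1}W^j.$$

A walk of $j<\ell/2$ steps has no backtracking with probability at least $1-j/D$. In that case it is a geodesic, and its endpoints have Hamming distance $j$. By (3), for any $j_0<\ell/2$,

$$2V\ge\sum_{j=0}^{j_0}\tau(1+\tau)^{-j-1}(1-j/D)\,\psi(j\tau).$$

Fatou's lemma gives $\liminf_{\tau\to0}\sum_{j\ge0}\tau(1+\tau)^{-j-1}\psi(j\tau)\ge\int_0^\infty\psi(t)e^{-t}dt$. Choose $\tau$ small, then $j_0$ large, then $D$ large. For every $\ell>2j_0$ we obtain $V>L^2\sigma^2+\delta^2$, and Lemma 1 applies. ∎

## III. Sharp Finiteness Constants

### A. Pairs and small subsets

**Theorem 1.** *Let $k\ge2$ and $c_k=k/(k-1)$. Then: (i) $\Gamma_k(r)=\infty$ if $r^2<c_k$, while*

$$\Gamma_k(r)^2\le1+\frac{\pi c_k}{4(r^2-c_k)}\qquad\text{if }r^2>c_k;\tag{4}$$

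*and (ii) for $k=2$, equality holds in (4), and $\Gamma_2(\sqrt2)=\infty$.*

*Proof.* For the first claim, take distinct inputs and $y_i=\sqrt{c_k}\,e_i\in\mathbb R^N$. Any $k$ labels lie in a unit ball, so $L_k(1)=0$. The smallest ball containing all labels has radius $\sqrt{c_k(1-1/N)}$. If $r^2<c_k$, then $L^*(r)>0$ for large $N$.

To prove (4), assume $L_k(1)\le1$, and fix a weighting and $t>0$. Draw $i_0$ from $\lambda$, and then draw $i_1,\dots,i_k$ independently from row $i_0$ of $e^{-tA/2}$. By reversibility, any two of $i_1,\dots,i_k$ have joint law $\lambda_i(e^{-tA})_{ij}$. Let $z$ be a $(1,1)$-fit of the sampled set.

On random $k$-tuples $u$ with average $\bar u$, consider the seminorm given by

$$[u]^2=\frac1{k-1}\mathbb E\sum_a\|u_a-\bar u\|^2=\frac1{k(k-1)}\mathbb E\sum_{a<b}\|u_a-u_b\|^2.$$

For the sampled tuples, the first expression gives $[y-z]^2\le c_k$. The second expression and (3) give $[z]^2\le[x]^2=\langle x,(1-e^{-tA})x\rangle_\lambda\le t\sigma^2$. Therefore

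$$\langle y,(1-e^{-tA})y\rangle_\lambda=[y]^2\le(\sigma\sqrt t+\sqrt{c_k})^2.$$

Integrating against $e^{-t}dt$ yields

$$V\le\sigma^2+\sqrt{\pi c_k}\,\sigma+c_k\le\Big(1+\frac{\pi c_k}{4(r^2-c_k)}\Big)\sigma^2+r^2,$$

and Lemma 1 proves (i).

For (ii), let $\psi(0)=0$ and $\psi(t)=(\sqrt t+2\varepsilon)^2$ for $t>0$. This is a profile, since $\sqrt t$ is a positive multiple of $\int_0^\infty(1-e^{-\mu t})\mu^{-3/2}d\mu$. Its datasets have $L_2(\varepsilon)=1$, and

$$\int_0^\infty\psi(t)e^{-t}dt=1+2\sqrt\pi\,\varepsilon+4\varepsilon^2.$$

Lemma 3 with $\delta=r\varepsilon$ gives

$$\Gamma_2(r)^2\ge1+2\sqrt\pi\,\varepsilon-2(r^2-2)\varepsilon^2.$$

Taking the supremum over $\varepsilon>0$ proves (ii). ∎

The order of the bound for pairs is elementary. Applying Kirszbraun's theorem to the lifted inputs $(Lx_i,re_i)$, and evaluating at $(Lx_i,0)$, gives $\Gamma_2(r)^2\le1+2/(r^2-2)$. Theorem 1 replaces the numerator $2$ by $\pi/2$ and shows that this is optimal.

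### B. Arbitrarily large subsets

The main theorem needs two more lemmas. The first turns fits of subsets into a rule that commits to each value before seeing the later samples. Its proof combines nested feasible sets, as in [4], with a dimension-free Helly argument, as in [5].

**Lemma 4.** *Let $T\ge2$ be an integer, $\eta=T^{-1/2}$ and $k\ge T^T$, and suppose that $L_k(1)\le1$. Then one can assign vectors $Z_1,\dots,Z_T$ to every index sequence $i_1,\dots,i_T$ so that $Z_t$ depends only on $i_1,\dots,i_t$, and*

$$\|Z_t-y_{i_t}\|\le1+\eta,\qquad\|Z_t-Z_s\|\le\|x_{i_t}-x_{i_s}\|+2\eta.$$

*Proof.* Put $k_T=0$ and $k_t=Tk_{t+1}+1$, so that $k_0\le T^T$. Call $(Z_1,\dots,Z_t)$ *safe* if, for every index set $J$ with $|J|\le k_t$, some $(1,1)$-fit $z$ of $J\cup\{i_1,\dots,i_t\}$ satisfies

$$\|z_{i_s}-Z_s\|\le\eta\qquad(s\le t).\tag{5}$$

The empty tuple is safe, and a safe tuple of length $T$ has the required properties. It remains to extend a safe tuple once $i_{t+1}$ is known.

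For $|J|\le k_{t+1}$, let $C_J$ be the set of values $z_{i_{t+1}}$ over all $(1,1)$-fits of $J\cup\{i_1,\dots,i_{t+1}\}$ that satisfy (5). These are compact convex subsets of the unit ball around $y_{i_{t+1}}$. Any $T$ of them have a common point, by safety applied to the union of their index sets and $\{i_{t+1}\}$.

Start at $y_{i_{t+1}}$. While the current point is farther than $\eta$ from some $C_J$, project it onto that set. Suppose that $T$ projections occur, and consider a common point of the sets used. The squared distance to this point starts at most at $1$ and drops by more than $1/T$ at each projection, which is impossible. The process therefore stops at a point $Z_{t+1}$ within $\eta$ of every $C_J$, and the extended tuple is safe. ∎

The second lemma supplies the extremal profile. It is proved in the appendix.

**Lemma 5.** *For every $r>1$ there are $\varepsilon_0>0$ and a profile $\psi$, with $\psi(t)-t$ bounded, such that: (i)*

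$$\int_0^\infty\psi(t)e^{-t}dt=\Gamma_\infty(r)^2+2r^2\varepsilon_0^2;$$

*and (ii) if a dataset is indexed by vertices of a finite metric tree with path metric $\mathbf d$, and*

$$\|x_u-x_v\|^2=\mathbf d(u,v),\qquad\|y_u-y_v\|^2=\psi(\mathbf d(u,v)),$$

*then it has a $(1,\varepsilon_0)$-fit.*

We also use the following identity, valid for $\alpha,\beta,u\ge0$, in which $\gamma=\alpha\cos^2\varphi+\beta\sin^2\varphi$:

$$\sqrt{\frac{1+\alpha u}{1+\beta u}}=\frac2\pi\int_0^{\pi/2}\frac{1+\alpha u}{1+\gamma u}\,d\varphi=1+\frac2\pi\int_0^{\pi/2}\frac{(\alpha-\beta)\,u\sin^2\varphi}{1+\gamma u}\,d\varphi.\tag{6}$$

It follows from $\frac2\pi\int_0^{\pi/2}(a\cos^2\varphi+b\sin^2\varphi)^{-1}d\varphi=(ab)^{-1/2}$.

**Theorem 2.** *Let $r>1$, and let $\Gamma_\infty(r)$ be given by (2). Then: (i) $\Gamma_k(r)\ge\Gamma_\infty(r)$ for every $k\ge2$; and (ii) $\lim_{k\to\infty}\Gamma_k(r)=\Gamma_\infty(r)$.*

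*Proof of (i).* Take $\psi$ and $\varepsilon_0$ from Lemma 5, and fix $0<L<\Gamma_\infty(r)$ and $\rho>0$. By Lemmas 3 and 5(i), there are $\tau$ and $D$ such that $\mathbb D(\psi,\tau,D,\ell)$ has $L^*(r\varepsilon_0)>L$ for all large $\ell$. We show that it also has $L_k(\varepsilon_0)\le1+\rho$ for large $\ell$.

Since $\psi(t)-t$ is bounded, there is an integer $R\ge1$ with

$$\sqrt{\psi(t)}+2\varepsilon_0\le(1+\rho)\sqrt t\qquad(t\ge\tau R).$$

Let $\ell>4kR$. Given at most $k$ vertices, link two of them when $H\le R$, and consider the resulting components.

By Lemma 2, each component lies in a graph ball of radius $kR$. Paths in a breadth-first tree of this ball have length below $\ell/2$. They are therefore geodesics, and their lengths equal the Hamming distances of their endpoints. Giving each edge length $\tau$, we obtain a $(1,\varepsilon_0)$-fit of the component from Lemma 5(ii).

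Combine these fits. If $u$ and $v$ lie in different components, then $H(u,v)>R$, so

$$\|z_u-z_v\|\le\|y_u-y_v\|+2\varepsilon_0\le(1+\rho)\|x_u-x_v\|.$$

Hence $\Gamma_k(r)\ge L/(1+\rho)$. Letting $L\uparrow\Gamma_\infty(r)$ and $\rho\downarrow0$ proves (i).

*Proof of (ii).* Let $\theta=1-r^{-2}$. Take $T$ so large that $\tau:=T^{-1/3}<\theta$, and put $\eta=T^{-1/2}$. Assume that $L_k(1)\le1$ for some $k\ge T^T$, and fix a weighting. We bound $V$ in three steps.

*Step 1: a causal process.* Let $(M_t)_{t\in\mathbb Z}$ be the stationary Markov chain with marginal $\lambda$ and transition matrix $P=(1+\tau A)^{-1}$. Since $1-P^a\preceq a\tau A$ for integers $a\ge1$, identity (3) gives

$$\mathbb E\|x_{M_0}-x_{M_{-a}}\|^2\le2a\tau\sigma^2.$$

Cut $\mathbb Z$ into consecutive blocks of length $T$, with an independent uniformly random offset. Apply Lemma 4 to the chain within each block. This gives a bounded process $Z_t$, jointly stationary with $M_t$, that depends only on the offset and on $(M_s)_{s\le t}$. It satisfies $\|Z_t-y_{M_t}\|\le1+\eta$.

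Times $0$ and $-a$ lie in different blocks with probability at most $a/T$. In that case, $\|y_i-y_j\|\le\|x_i-x_j\|+2$ gives

$$\|Z_0-Z_{-a}\|\le\|x_{M_0}-x_{M_{-a}}\|+2\eta+4.$$

Within one block, the same bound holds without the term $4$. Minkowski's inequality now yields

$$\mathbb E\|Z_0-Z_{-a}\|^2\le a\big(\sqrt{2\tau}\,\sigma+6\eta\big)^2.\tag{7}$$

*Step 2: completing the square.* Define

$$F(\zeta)=\Big(\frac{1-(1-\tau)\zeta}{\theta-(\theta-\tau)\zeta}\Big)^{1/2}=\sum_{j\ge0}f_j\zeta^j.$$

This function is analytic and has no zeros in a neighborhood of the closed unit disc. The coefficients $f_j$ are real and absolutely summable. Substitution gives $F(P)^{-2}=(1+\theta A)(1+A)^{-1}$, so $\tilde y=F(P)^{-1}y$ satisfies

$$\|y\|_\lambda^2-\|\tilde y\|_\lambda^2=(1-\theta)V.$$

Let $U=\sum_{j\ge0}f_jZ_{-j}$. Causality, the Markov property and stationarity give

$$\mathbb E\langle\tilde y_{M_0},Z_{-j}\rangle=\mathbb E\langle(P^j\tilde y)_{M_{-j}},Z_{-j}\rangle=\mathbb E\langle(P^j\tilde y)_{M_0},Z_0\rangle.$$

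Summing with weights $f_j$ shows that $\mathbb E\langle\tilde y_{M_0},U\rangle=\mathbb E\langle y_{M_0},Z_0\rangle$. Expanding $\mathbb E\|U-\tilde y_{M_0}\|^2\ge0$, we obtain

$$(1-\theta)V\le\mathbb E\|Z_0-y_{M_0}\|^2+\mathbb E\|U\|^2-\mathbb E\|Z_0\|^2.\tag{8}$$

*Step 3: expansion in increments.* For real $\xi$ and $u=|1-e^{\mathrm i\xi}|^2$,

$$|F(e^{\mathrm i\xi})|^2=\sqrt{\frac{1+\alpha u}{1+\beta u}},\qquad\alpha=\frac{1-\tau}{\tau^2}>\beta=\frac{\theta(\theta-\tau)}{\tau^2}>0.$$

Write any $\gamma>0$ as $\kappa/(1-\kappa)^2$ with $0<\kappa<1$. The Fourier series of the Poisson kernel gives

$$\frac u{1+\gamma u}=\sum_{a\ge1}\frac{1-\kappa}{\gamma(1+\kappa)}\,\kappa^a\,|1-e^{\mathrm ia\xi}|^2.$$

These coefficients are positive, and their first moment in $a$ is $(1-\kappa)/(1+\kappa)=(1+4\gamma)^{-1/2}$. By (6), there are thus numbers $p_a\ge0$ such that

$$|F(e^{\mathrm i\xi})|^2-1=\sum_{a\ge1}p_a|1-e^{\mathrm ia\xi}|^2\tag{9}$$

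and

$$C_\tau:=\frac{2\tau}{1-\theta}\sum_{a\ge1}ap_a=\frac{2(1+\theta-\tau)}\pi\int_0^{\pi/2}\frac{\sin^2\varphi\,d\varphi}{\sqrt{(1-\frac\tau2)^2\cos^2\varphi+(\theta-\frac\tau2)^2\sin^2\varphi}}.$$

In particular, $C_\tau\to\Gamma_\infty(r)^2$ as $\tau\to0$.

Integrating (9) against the spectral measure of the positive definite sequence $\mathbb E\langle Z_0,Z_a\rangle$ gives

$$\mathbb E\|U\|^2-\mathbb E\|Z_0\|^2=\sum_{a\ge1}p_a\,\mathbb E\|Z_0-Z_{-a}\|^2.$$

Insert this and (7) into (8). Since $1-\theta=r^{-2}$ and $\eta^2=\tau^3$,

$$V\le r^2(1+\eta)^2+C_\tau(\sigma+\sqrt{18}\,\tau)^2\le(1+\tau)C_\tau\,\sigma^2+r^2(1+\eta)^2+36\tau C_\tau.$$

The constants do not depend on the weighting or the dataset. Lemma 1 therefore gives a fit whose Lipschitz bound tends to $\Gamma_\infty(r)$, and whose tolerance tends to $r$, as $T\to\infty$. Hence $\lim_k\Gamma_k(r')\le\Gamma_\infty(r)$ whenever $r'>r>1$. Letting $r\uparrow r'$ and using (i) completes the proof. ∎

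### C. Discussion and extension to convex noise sets

Jensen's inequality for the probability measure $\frac4\pi\sin^2\varphi\,d\varphi$ gives

$$\Gamma_\infty(r)^2\ge\frac{1+\theta}{\sqrt{1+3\theta^2}}>1.$$

Also, $\Gamma_\infty(r)^2=\frac{2r^2}\pi(K-E)$, where $K$ and $E$ are the complete elliptic integrals of modulus $\sqrt{1-\theta^2}$. Their standard expansions give

$$\Gamma_\infty(r)^2=\frac2\pi\log\frac1{r-1}+O(1)\quad(r\downarrow1),\qquad\Gamma_\infty(r)^2=1+\frac1{4r^2}+O(r^{-4})\quad(r\to\infty).\tag{10}$$

| $r$ | 1.01 | 1.1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $\Gamma_2(r)$ | $\infty$ | $\infty$ | 2.699 | 1.336 | 1.107 |
| $\Gamma_\infty(r)$ | 1.674 | 1.276 | 1.081 | 1.038 | 1.015 |

*Table I. Optimal factors for pairs and for arbitrarily large subsets.*

The slow growth in (10) allows us to pass from balls to arbitrary convex noise sets, such as boxes or ellipsoids that vary between samples.

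**Corollary 1.** *Let $\delta>0$ and $C>\Gamma_\infty(\sqrt{1+\delta^2})$. There is an integer $k$, depending only on $\delta$ and $C$, with the following property. Let $x_1,\dots,x_N\in\mathbb R^n$, and let $K_1,\dots,K_N\subset\mathbb R^m$ be nonempty compact convex sets of diameter at most $\Delta>0$. Suppose that, for every set of at most $k$ indices, some $L$-Lipschitz map sends each corresponding $x_i$ into $K_i$. Then some $CL$-Lipschitz map $f$ satisfies $\mathrm{dist}(f(x_i),K_i)\le\delta\Delta$ for all $i$.*

*Proof.* Put $r=\sqrt{1+\delta^2}$, $R=\Delta/\delta$ and $\varepsilon=rR$. By Theorem 2, choose $k$ with $\Gamma_k(r)\le C$. For each $i$ and each unit vector $u$, let $c_{i,u}$ maximize $\langle u,\cdot\rangle$ on $K_i$, and form the sample $(x_i,c_{i,u}-Ru)$. Every $z\in K_i$ satisfies

$$\|z-c_{i,u}+Ru\|^2\le\Delta^2+R^2=\varepsilon^2.$$

Any finite family of these samples thus has $L_k(\varepsilon)\le L$, and hence a $(CL,r\varepsilon)$-fit. A fit assigns equal values to equal inputs. By compactness, a single tuple $(z_i)_{i=1}^N$ serves for all the samples.

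Since $r\varepsilon=R+\delta\Delta$, we get $\langle u,z_i-c_{i,u}\rangle\le\delta\Delta$ for every unit vector $u$. This means that $\mathrm{dist}(z_i,K_i)\le\delta\Delta$. ∎

By (10), the corollary holds with $C^2=\frac4\pi\log(1/\delta)+O(1)$ as $\delta\to0$. Applying it to balls shows that $C\ge\Gamma_\infty(1+2\delta)$ is necessary for any $k$. The constant is therefore optimal up to a factor $\sqrt2+o(1)$.

## IV. Application to Lipschitz-Bounded Networks

The formulations P2 and P3 of [1] limit the certified bound of the network to $L_{\rm data}$ plus a slack. Theorem 1 gives a counterpart for noisy data, in which $\rho$ denotes the relative slack.

**Corollary 2.** *Let $g:\mathcal D\to\mathbb R^m$ be $l_g$-Lipschitz on a compact set $\mathcal D\subset\mathbb R^n$. Let $x_i\in\mathcal D$ and $\|y_i-g(x_i)\|\le\varepsilon$, and let $h=\sup_{x\in\mathcal D}\min_i\|x-x_i\|$. For $\rho>0$, put*

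$$r=\Big(2+\frac{\pi}{2\rho(2+\rho)}\Big)^{1/2}.$$

*Then: (i) there is a map $f$ with $\mathrm{Lip}(f)\le(1+\rho)L_2(\varepsilon)$ and $\max_i\|f(x_i)-y_i\|\le r\varepsilon$, and no smaller $r$ ensures this for all datasets; and (ii) every such $f$ satisfies*

$$\sup_{x\in\mathcal D}\|f(x)-g(x)\|\le(2+\rho)\,l_gh+(1+r)\varepsilon.$$

*Proof.* Claim (i) follows from Theorem 1, since $\Gamma_2(r)=1+\rho$. The datasets in its lower bound have distinct inputs, so each has a Lipschitz generator. For (ii), note that $L_2(\varepsilon)\le l_g$. If $x_i$ is the sample nearest to $x$, then, as in [1, Lemma 1],

$$\|f(x)-g(x)\|\le(\mathrm{Lip}(f)+l_g)\|x-x_i\|+r\varepsilon+\varepsilon.\qquad∎$$

Spectrally constrained ReLU networks of unrestricted size are dense in the $1$-Lipschitz maps, uniformly on compact sets [16], [17]. Hence a certified network satisfies (i) with any tolerance larger than $r\varepsilon$.

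For the relative slacks $0.1$ and $0.05$ used in [1], the values $r=3.08$ and $r=4.17$ suffice. For zero slack, Theorem 2 shows that no fixed $r$ and $k$ suffice for all datasets. As $\rho\to0$, pairs require $r\sim\sqrt{\pi/(4\rho)}$, and arbitrarily large subsets require $r\sim1/\sqrt{8\rho}$. In this regime, larger subsets save at most a factor $\sqrt{2\pi}$ in worst-case tolerance.

## V. Conclusions

We determined the dimension-free loss in passing from local to global Lipschitz fits of noisy vector data, both for pairs and in the limit of large subsets. Any increase of the tolerance gives a finiteness principle independent of the dimensions. Unlike the scalar and noise-free cases, a loss in the Lipschitz constant always remains, and its limiting value is given by (2).

For $3\le k<\infty$ we have bounded $\Gamma_k(r)$ but not computed it, and we have not optimized the subset size $T^T$ in Lemma 4. Our extremal datasets are high-dimensional, so smaller constants may hold when the dimensions are fixed.

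## Appendix

### A. Proof of Lemma 5

We orient the tree toward a point at infinity and average a rescaled copy of the labels over a random distance $S$ in that direction. We first construct $S$ and the profile, and then check the Lipschitz bound and the error.

*The averaging law.* Let $\theta=1-r^{-2}$ and

$$\omega(s)=\Big(\frac{1+\theta s}{1+s}\Big)^{1/2},\qquad\mathrm{Re}\,s\ge0.$$

By (6) with $(\alpha,\beta)=(\theta,1)$, the function $\omega$ is an average of the functions

$$\frac{1+\theta s}{1+\gamma s}=\frac\theta\gamma+\Big(1-\frac\theta\gamma\Big)\frac1{1+\gamma s},\qquad\theta\le\gamma\le1.$$

Hence $\omega(s)=\mathbb Ee^{-sS}$, where the law of $S$ is a mixture of an atom at zero and exponential laws. In particular, $S$ has a nonincreasing density $\varrho$ on $(0,\infty)$. Its mean is $\mathbb ES=-\omega'(0)=(1-\theta)/2$.

*The profile.* For $\varphi\in[0,\pi/2]$, put

$$\mu=(\cos^2\varphi+\theta^2\sin^2\varphi)^{-1/2},\qquad d\nu=\frac{1-\theta^2}\pi\,\mu\sin^2\varphi\,d\varphi,\qquad b(t)=\int e^{-\mu|t|}\,d\nu.$$

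By (2), $b(0)=(1-\theta)\Gamma_\infty(r)^2/2$. For $t\ge0$, define

$$\chi(t)=t+2b(0)-2b(t),\qquad\psi(t)=t+2\int\frac{1-e^{-\mu t}}{\omega(\mu)^2}\,d\nu.$$

Then $\chi$ is increasing, and $\psi$ is a profile with $\psi(t)-t$ bounded.

*A Wiener–Hopf identity.* We claim that

$$\mathbb E\chi(|t-S|)=t+c_0\quad\text{for all }t\ge0,\qquad c_0=2b(0)-\mathbb ES.\tag{11}$$

Since $|t-S|=t-S+2(S-t)_+$, it suffices to show that

$$\Phi(t)=\mathbb E(S-t)_+-\mathbb Eb(t-S)$$

vanishes for $t\ge0$. The Fourier transform of $b$ is $\hat b(\xi)=\int2\mu(\mu^2+\xi^2)^{-1}d\nu$. By (6) with $(\alpha,\beta,u)=(1,\theta^2,\xi^2)$,

$$1+\xi^2\hat b(\xi)=\frac1{\omega(\mathrm i\xi)\,\omega(-\mathrm i\xi)}.$$

The tempered distribution $\Phi''$ therefore has Fourier transform

$$\omega(\mathrm i\xi)\big(1+\xi^2\hat b(\xi)\big)=\frac1{\omega(-\mathrm i\xi)}.$$

The binomial series for

$$\frac1{\omega(s)}=\theta^{-1/2}\Big(1-\frac{1-\theta}{1+\theta s}\Big)^{1/2}$$

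shows that $1/\omega$ is the Laplace transform of a finite signed measure on $[0,\infty)$. Thus $\Phi''$ is the reflection of that measure, and it vanishes on $(0,\infty)$. The continuous function $\Phi$ is affine there and tends to zero at $+\infty$. This proves (11).

*The fit.* Regard the edges of the tree as segments, and attach a half-line at one vertex. For a point $v$ and $s\ge0$, let $v^s$ be the point at distance $s$ along the ray from $v$ to infinity.

Let $B$ be Brownian motion indexed by this tree, defined on a probability space $\Omega$. Thus $B(u)-B(v)$ is a centered Gaussian variable with variance $\mathbf d(u,v)$. In the real Hilbert space $L^2(\Omega)\oplus L^2(\nu;L^2(\Omega;\mathbb C))$, define

$$\tilde Y(v)=\big(B(v),\ e^{\mathrm i\sqrt{2\mu}B(v)}\big),\qquad Y(v)=\big(B(v),\ \omega(\mu)^{-1}e^{\mathrm i\sqrt{2\mu}B(v)}\big).$$

For fixed $\mu$, the exponentials at $u$ and $v$ have inner product $e^{-\mu\mathbf d(u,v)}$. Hence

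$$\|\tilde Y(u)-\tilde Y(v)\|^2=\chi(\mathbf d(u,v)),\qquad\|Y(u)-Y(v)\|^2=\psi(\mathbf d(u,v)).$$

From now on, expectations are taken only over $S$ and an independent copy $S'$. Set $Z(v)=\mathbb E\tilde Y(v^S)$. By (11),

$$\mathbb E\|\tilde Y(v^S)-Z(v)\|^2=\tfrac12\mathbb E\chi(|S'-S|)=b(0).\tag{12}$$

*The Lipschitz bound.* Put $Q(u,v)=\mathbb E\chi(\mathbf d(u^{S'},v^S))$. By (12) and independence,

$$\|Z(u)-Z(v)\|^2=Q(u,v)-2b(0).$$

Let the rays from $u$ and $v$ first meet at $c$, and write $a=\mathbf d(u,c)$ and $a'=\mathbf d(v,c)$. We claim that every point $q$ on the ray from $u$ satisfies

$$\mathbb E\chi(\mathbf d(q,v^S))\le a'+\mathbb E\chi(\mathbf d(q,c^S)).\tag{13}$$

If $q=c^t$, the two distances are $|t+a'-S|$ and $|t-S|$, and (11) gives equality.

Otherwise $q$ lies between $u$ and $c$. With $t=\mathbf d(q,c)$, the two distances are then $t+|a'-S|$ and $t+S$. For any $e\ge0$, splitting according to whether $S>e$ and using (11) gives

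$$\mathbb E\chi(t+|e-S|)=t+e+c_0+\int_0^\infty\big[\chi(t+s)-\chi(|t-s|)\big]\varrho(e+s)\,ds.$$

The bracket is nonnegative and $\varrho$ is nonincreasing, so the integral is nonincreasing in $e$. Comparing $e=a'$ with $e=0$ proves (13).

Averaging (13) over $q=u^{S'}$ gives $Q(u,v)\le a'+Q(u,c)$. By (11) again,

$$Q(u,c)=\mathbb E\chi(|a+S-S'|)=a+2b(0).$$

Therefore $\|Z(u)-Z(v)\|^2\le a+a'=\mathbf d(u,v)$.

*The error.* By (12) and $\mathbb Ee^{-\mu S}=\omega(\mu)$,

$$\varepsilon_0^2:=\|Y(v)-Z(v)\|^2=\mathbb E\|Y(v)-\tilde Y(v^S)\|^2-b(0)=\frac{1-\theta}2+\int\big(\omega(\mu)^{-2}-1\big)\,d\nu-b(0).$$

This number depends only on $r$. It is positive, because the first component of $Y(v)-Z(v)$ has squared norm $\mathbb E\min(S,S')>0$. Since $(1-\theta)\mu/(1+\mu)=1-\omega(\mu)^2$, we also have

$$\frac{1-\theta}2\int_0^\infty\psi(t)e^{-t}dt=\frac{1-\theta}2+\int\big(\omega(\mu)^{-2}-1\big)\,d\nu=\varepsilon_0^2+b(0).$$

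Multiplying by $2/(1-\theta)=2r^2$ proves (i).

Finally, the labels $y_u$ and the corresponding vectors $Y(u)$ have the same pairwise distances. An affine isometry between their affine hulls therefore sends $Y(u)$ to $y_u$. Project each $Z(u)$ orthogonally onto the first hull and apply this isometry. The composite map is nonexpansive and sends $Y(u)$ to $y_u$, so the resulting vectors form a $(1,\varepsilon_0)$-fit. This proves (ii). ∎
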